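\documentclass[onecolumn,amsmath,amssymb,pra]{revtex4}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tr}[1]{\mathrm{tr}\left\{#1\right\}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\td}{\mathrm{d}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mrm}[1]{\mathrm{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp quantum fluctuation theorems without measurement back action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kafri and Deffner derived Holevo's bound from a two-time fluctuation theorem that includes the back action of the first measurement. We ask what remains, in finite dimensions, if both measurements must keep their undisturbed statistics and be described by a non-negative joint distribution, which may depend nonlinearly on the state. Our main result is that the fluctuation theorem for the information density, defined through the Margenau--Hill quasiprobability, survives with efficacy at most one. Equality is characterized by a Cauchy identity and is attained by rank-one perturbations. For observables obeying an operator form of the efficacy bound, the two-time theorem survives at exactly half its exponent, with best constant $17/8$. As a consequence, Holevo's bound holds run by run with exponent $1/2$ and efficacy at most one when pure signals and the measurement each form one orbit of a finite group. Quantum pyramids attain equality, and at any larger exponent their efficacy is unbounded. Efficacy at most one holds for all pure signals at exponent $1/3$, whereas for mixed signals it can fail at every positive exponent.
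\end{abstract}

\maketitle

A fluctuation theorem turns an inequality between averages into a statement about single runs. If $\la e^{-\Sigma}\ra\le1$, then $\la\Sigma\ra\ge0$, and a violation $\Sigma\le-r$ has probability at most $e^{-r}$ \cite{jar97,sag10}. Kafri and Deffner \cite{kd12} showed that Holevo's bound \cite{hol73} arises in this way from a general theorem for two-time measurements (see also \cite{alb13}). Two features limit what their result says about single runs. In the general theorem the first measurement changes the statistics of the second. In the application to Holevo's bound the final observable is a sum of two non-commuting terms, so the receiver's outcome is never recorded. One would like a theorem in which every variable has its own undisturbed distribution. For state-independent measurement schemes there are no-go theorems \cite{per17,hov24}. The usual remedy is to admit negative or complex weights \cite{all14,los23}, and such fluctuation theorems are known for the data processing inequality \cite{kwo19,zha22}. Markov's inequality is then lost. The other remedy is to keep the weights non-negative and let them depend nonlinearly on the state. The closest result of this kind that we know is Aaronson's flow theorem \cite{aar04}: the Born distributions in two bases have a joint distribution bounded entrywise by the moduli of the overlaps.

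This paper has two parts. We first prove two general fluctuation theorems with non-negative weights and no back action. The first concerns the information density of two arbitrary measurements, and it holds with the classical exponent and the classical constant. Its proof is a comparison with a rank-one perturbation. The second is the counterpart of the general theorem of Ref.~\cite{kd12}. There the removal of back action costs half of the exponent and a factor $17/8$.

We then apply both theorems to Holevo's bound with the receiver's outcome retained. The variable that represents the Holevo quantity is the log-likelihood ratio of Nussbaum and Szko{\l}a \cite{ns09}, whose quantiles are known to control the optimal hypothesis tests up to error terms \cite{li14,th13}. Here we compare it with the outcome of a given measurement within a single joint distribution. Equality conditions and examples show that no constant or exponent in the two general theorems can be improved.

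\subparagraph{General fluctuation theorems without back action}

All Hilbert spaces and outcome sets are finite. A system in the state $\rho_0$ undergoes a trace-preserving, completely positive map $\mathbb{E}$. It can be measured before the process with a POVM $\{P_m\}$, or after it with a second POVM. Let $\{Q_n\}$ be the image of the second POVM under the adjoint map $\mathbb{E}^\dagger$. The undisturbed distributions and the Margenau--Hill quasiprobability \cite{mh61} are
\begin{equation}
p_m=\tr{P_m\rho_0},\qquad q_n=\tr{Q_n\rho_0},\qquad K_{mn}=\mrm{Re}\,\tr{Q_nP_m\rho_0}.
\end{equation}
We omit outcomes of probability zero, on which $K$ vanishes. The marginals of $K$ are $p$ and $q$, but its entries may be negative. A \emph{coupling} is a probability distribution $w_{mn}$ with the marginals $p$ and $q$, and $\la\cdot\ra$ denotes the average over it.

If $K\ge0$, the information density $\iota_{mn}=\ln[K_{mn}/(p_mq_n)]$ obeys $\la e^{-\iota}\ra\le1$ under the coupling $w=K$, as in the theory of classical feedback \cite{sag10}. Our main result is that the assumption $K\ge0$ is not needed.

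\begin{theorem}\label{t1}
For every state, map and pair of POVMs there is a coupling, supported on the pairs with $K_{mn}>0$, such that
\begin{equation}\label{main}
\la e^{-\iota}\ra=\sum_{K_{mn}>0}w_{mn}\,\frac{p_mq_n}{K_{mn}}\le1 .
\end{equation}
\end{theorem}

Minimizing this sum is a linear program. Its dual is to maximize $\sum_mp_ma_m-\sum_nq_nb_n$ over real numbers with $a_m-b_n\le p_mq_n/K_{mn}$ whenever $K_{mn}>0$. The dual is feasible, since $a=b=0$ is allowed. If the dual is bounded, then by strong duality the primal is feasible and has the same value. Theorem~\ref{t1} therefore follows from the next lemma, whose hypothesis is equivalent to the dual constraint.

\begin{lemma}\label{l1}
Suppose that
\begin{equation}\label{hyp}
(a_m-b_n)K_{mn}\le p_mq_n\qquad\text{whenever } a_m>b_n .
\end{equation}
Then $\sum_mp_ma_m-\sum_nq_nb_n\le1$.
\end{lemma}

The proof uses one property of $K$ besides its marginals. For all real $f_m$ and $g_n$,
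\begin{equation}\label{pos}
2\sum_{m,n}K_{mn}f_mg_n\le\sum_mp_mf_m^2+\sum_nq_ng_n^2 .
\end{equation}
To see this, put $F=\sum_mf_mP_m$ and $G=\sum_ng_nQ_n$. Then $\sum_mf_m^2P_m-F^2=\sum_m(f_m-F)P_m(f_m-F)\ge0$, and likewise for $G$. Expanding $\tr{\rho_0(F-G)^2}\ge0$ gives Eq.~\eqref{pos}.

We now choose $f$ and $g$. Merging outcomes $n$ with equal $b_n$ preserves Eqs.~\eqref{hyp} and \eqref{pos}, so we assume $b_1<\dots<b_N$. The function
\begin{equation}
D(z)=1-\sum_n\frac{q_n}{z-b_n}=\prod_n\frac{z-c_n}{z-b_n}
\end{equation}
increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $1$ beyond the last pole. Its zeros thus satisfy $b_1<c_1<b_2<\dots<b_N<c_N$. Let $\xi$ be the indicator function of $\bigcup_n[b_n,c_n]$. In the theory of rank-one perturbations, $D$ is the perturbation determinant and $\xi$ is Krein's spectral shift function \cite{kre53,sim05}. For $t\ge b_1$ we keep only the part of $\xi$ to the left of $t$,
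\begin{equation}\label{Dt}
D_t(z)=\prod_{n:\,b_n<t}\frac{z-\min(c_n,t)}{z-b_n}=1-\sum_n\frac{q_nh_t(n)}{z-b_n}.
\end{equation}
The partial fraction expansion defines $h_t(n)$. It vanishes for $b_n\ge t$. For $b_n<t$,
\begin{equation}
q_nh_t(n)=\big[\min(c_n,t)-b_n\big]\prod_{l\ne n:\,b_l<t}\frac{b_n-\min(c_l,t)}{b_n-b_l}>0,
\end{equation}
because $b_n$ lies outside $[b_l,c_l]$ for $l\ne n$. Define $g_t(n)=1-h_t(n)$. Define $f_t(a)=D_t(a)$ for $a>t$, where $0<D_t(a)\le1$, and $f_t(a)=0$ for $a\le t$.

If $a_m>t$, every $n$ with $h_t(n)\ne0$ has $b_n<a_m$. Equations \eqref{hyp} and \eqref{Dt} then give
\begin{equation}
\sum_nK_{mn}g_t(n)=p_m-\sum_nK_{mn}h_t(n)\ge p_mD_t(a_m).
\end{equation}
We multiply by $2f_t(a_m)$, sum over $m$, and apply Eq.~\eqref{pos}. The result is
\begin{equation}\label{comp}
\sum_mp_mf_t(a_m)^2\le\sum_nq_ng_t(n)^2\qquad\text{for all }t\ge b_1 .
\end{equation}

Next we integrate over $t$. For $b_1\le t<a$ the function $t\mapsto D_t(a)$ is continuous, starts at $1$, and obeys $\partial_tD_t(a)=-\xi(t)D_t(a)/(a-t)$ except at finitely many points. Hence $\partial_t[(a-t)D_t(a)^2]=-[1+2\xi(t)]D_t(a)^2$. With $x_+=\max(x,0)$, it follows that for every real $a$
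\begin{equation}\label{ident}
\int_{b_1}^\infty\td t\,[1+2\xi(t)]\,f_t(a)^2=(a-b_1)_+ .
\end{equation}
Combining Eqs.~\eqref{comp} and \eqref{ident}, we have
\begin{equation}\label{J}
\sum_mp_m(a_m-b_1)\le\sum_mp_m(a_m-b_1)_+\le J\equiv\int_{b_1}^\infty\td t\,[1+2\xi(t)]\sum_nq_ng_t(n)^2 .
\end{equation}

The number $J$ depends only on the $b_n$ and $q_n$, so we may evaluate it in a model. On $\mathbb{C}^N$ let
\begin{equation}\label{model}
B=\sum_nb_n\ket n\bra n,\qquad\ket\psi=\sum_n\sqrt{q_n}\,\ket n,\qquad C=B+\ket\psi\bra\psi .
\end{equation}
Since $\det(z-C)=D(z)\det(z-B)$, the eigenvalues of $C$ are the $c_m$. Its normalized eigenvectors satisfy
\begin{equation}\label{eig}
(c_m-b_n)\langle c_m|n\rangle=\langle c_m|\psi\rangle\sqrt{q_n}.
\end{equation}
By Eqs.~\eqref{Dt} and \eqref{eig}, the vector $\sum_n\sqrt{q_n}\,g_t(n)\ket n$ has the component $\langle c_m|\psi\rangle D_t(c_m)$ along $\ket{c_m}$. Moreover $D_t(c_m)=0$ if $c_m\le t$, so $D_t(c_m)=f_t(c_m)$ for all $t$. Taking the squared norm of this vector yields
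\begin{equation}
\sum_nq_ng_t(n)^2=\sum_m|\langle c_m|\psi\rangle|^2f_t(c_m)^2 .
\end{equation}
A second use of Eq.~\eqref{ident} gives $J=\bra\psi C\ket\psi-b_1=1+\sum_nq_nb_n-b_1$. Together with Eq.~\eqref{J}, this proves Lemma~\ref{l1} and Theorem~\ref{t1}.

As a first consequence, take two orthonormal bases with overlaps $U_{mn}$ and any state. By the Cauchy--Schwarz inequality $K_{mn}\le|U_{mn}|\sqrt{p_mq_n}$, so the two Born distributions have a coupling with
\begin{equation}\label{ur}
\la\frac{\sqrt{p_mq_n}}{|U_{mn}|}\ra\le1 .
\end{equation}
Jensen's inequality turns this into the Maassen--Uffink relation $H(p)+H(q)\ge-\ln\max|U_{mn}|^2$ for the Shannon entropies \cite{mu88}. By Markov's inequality, the sum of the two surprisals falls short of that bound by $r$ or more with probability at most $e^{-r/2}$.

We turn to the setting of Ref.~\cite{kd12}, with observables $A^\mrm{i}$ and $A^\mrm{f}$ and the difference $\Delta a=a^\mrm{f}_n-a^\mrm{i}_m$ of their outcomes. We assume
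\begin{equation}\label{loew}
\mathbb{E}^\dagger\big(e^{-A^\mrm{f}}\big)\le e^{-A^\mrm{i}} .
\end{equation}
Let $\Pi^\mrm{i}_m$ be the spectral projectors of $A^\mrm{i}$. With back action, the average of $e^{-\Delta a}$ is the efficacy $\gamma=\sum_me^{a^\mrm{i}_m}\mrm{tr}\{e^{-A^\mrm{f}}\mathbb{E}(\Pi^\mrm{i}_m\rho_0\Pi^\mrm{i}_m)\}$, and Eq.~\eqref{loew} gives $\gamma\le1$ for every $\rho_0$. Without back action we find the following.

\begin{theorem}\label{t2}
If Eq.~\eqref{loew} holds, then for every $\rho_0$ the undisturbed distributions of $A^\mrm{i}$ and $A^\mrm{f}$ have a coupling with $\la e^{-\Delta a/2}\ra\le17/8$.
\end{theorem}

The proof uses the monotone coupling, in which both variables are non-decreasing functions of one uniform random variable.

\begin{lemma}\label{l2}
Let $Y$ and $Z$ be positive random variables with finitely many values, such that
\begin{equation}\label{stj}
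\la(Z+t)^{-1}\ra\le\la(Y+t)^{-1}\ra\qquad\text{for all }t>0 .
\end{equation}
Then $\langle\sqrt{Y/Z}\rangle\le17/8$ under the monotone coupling.
\end{lemma}

Consider the pairs $(y,z)$ of positive probability. Let $(\alpha_i,\beta_i)$ be the connected components of the union of the open intervals $(z,y)$ with $y>z$. Put $t_i=\sqrt{\alpha_i\beta_i}$ and
\begin{equation}\label{Phi}
\Phi(y,z)=\sum_i(\beta_i-\alpha_i)\left[\frac1{z+t_i}-\frac1{y+t_i}\right]=\sum_i\frac{(\beta_i-\alpha_i)(y-z)}{(y+t_i)(z+t_i)} .
\end{equation}
By Eq.~\eqref{stj}, $\la\Phi\ra\le0$. It suffices to show $x-\Phi\le17/8$ for each pair, where $x=\sqrt{y/z}$. This is clear if $y=z$.

If $y>z$, all terms in Eq.~\eqref{Phi} are positive, and $\alpha_i\le z<y\le\beta_i$ for some $i$. Set $X=\sqrt{\beta_i/\alpha_i}\ge x$ and $\nu=\sqrt{yz}/t_i$, so that $x/X\le\nu\le X/x$. Then
\[
\nu+\frac1\nu+x+\frac1x\le(X+1)\left(\frac1x+\frac xX\right)\le(X+1)\left(\frac1x+1\right).
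\]
Keeping only the $i$th term, we obtain
\begin{equation}
\Phi\ge\frac{(X-1/X)(x-1/x)}{\nu+1/\nu+x+1/x}\ge\left(1-\frac1X\right)(x-1)\ge\frac{(x-1)^2}{x}\ge x-2 .
\end{equation}

If $y<z$, monotonicity implies that every pair $(y',z')$ has $y'\le y$ or $z'\ge z$. Thus no interval $(z',y')$ meets $(y,z)$, and each component has $\beta_i\le y$ or $\alpha_i\ge z$. For the components of the first kind we use $(y+t_i)(z+t_i)\ge yz$ and $\sum(\beta_i-\alpha_i)\le y$. For those of the second kind we use $(y+t_i)(z+t_i)\ge\alpha_i\beta_i$ and $\sum(1/\alpha_i-1/\beta_i)\le1/z$. Each kind contributes at most $(z-y)/z=1-x^2$ to $-\Phi$. Hence $x-\Phi\le x+2-2x^2\le17/8$, which proves Lemma~\ref{l2}.

For Theorem~\ref{t2}, take $Y=e^{-a^\mrm{f}}$ and $Z=e^{-a^\mrm{i}}$. Inversion reverses the order of positive definite matrices. Also, a unital positive map obeys Choi's inequality $\mathbb{E}^\dagger(T)^{-1}\le\mathbb{E}^\dagger(T^{-1})$ for $T>0$ \cite{cho74}. Equation \eqref{loew} therefore gives $(e^{-A^\mrm{i}}+t)^{-1}\le\mathbb{E}^\dagger[(e^{-A^\mrm{f}}+t)^{-1}]$. The expectation of this inequality in $\rho_0$ is Eq.~\eqref{stj}, and Lemma~\ref{l2} applies.

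\subparagraph{Holevo's bound run by run}

We use the notation of Ref.~\cite{kd12}. Alice sends the signal $\rho_j$ with probability $\pi_j>0$, and Bob measures a POVM $\{M_k\}$. Write $\bar\rho=\sum_j\pi_j\rho_j$, $\pi_{k|j}=\tr{\rho_jM_k}$ and $\pi_k=\tr{\bar\rho M_k}$. We restrict the Hilbert space to the support of $\bar\rho$ and omit outcomes with $\pi_k=0$. The mutual information $I$ is the mean of $I_{k,j}=\ln(\pi_{k|j}/\pi_k)$. Holevo's bound reads $I\le\chi=S(\bar\rho)-\sum_j\pi_jS(\rho_j)$, where $S$ is the von Neumann entropy.

Let $\rho_j=\sum_lr_{jl}R_{jl}$ and $\bar\rho=\sum_n\lambda_nE_n$ be the spectral decompositions, with $r_{jl},\lambda_n>0$. Given $j$, a measurement of $\{R_{jl}\}$ leaves $\rho_j$ unchanged on average. Followed by $\{E_n\}$, it yields $(l,n)$ with probability $r_{jl}\tr{R_{jl}E_n}$. For each $j$ we couple this distribution with Bob's distribution $\pi_{k|j}$, and define
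\begin{equation}\label{Sigma}
\Sigma=\ln r_{jl}-\ln\lambda_n-I_{k,j},\qquad\gamma_s=\min\la e^{-s\Sigma}\ra\quad(s>0).
\end{equation}
The average includes $j$, and the minimum is over the couplings. By the rearrangement inequality it is attained by the monotone coupling of $\ln(r_{jl}/\lambda_n)$ and $I_{k,j}$. Thus $\gamma_s$ can be found by sorting two separately collected records for each message, without a joint measurement.

The three terms of $\Sigma$ are those of $A^\mrm{f}-A^\mrm{i}$ in Ref.~\cite{kd12}, but each now has its own Born distribution. Every coupling has $\la\Sigma\ra=\chi-I$. For the minimizing coupling,
\begin{equation}\label{tail}
\chi-I\ge-\frac1s\ln\gamma_s,\qquad\mrm{Prob}(\Sigma\le-r)\le\gamma_s\,e^{-sr} .
\end{equation}
In particular, $\gamma_s\le1$ implies Holevo's bound.

We call a code and a measurement \emph{balanced} if, for all $j$, $k$ and $n$,
\begin{equation}\label{bal}
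\tr{\rho_jE_n}=\lambda_n\tr{E_n},\qquad\tr{M_kE_n}=\pi_k\tr{E_n}.
\end{equation}
This holds if the signals are equiprobable and form one orbit of a finite group of unitaries, and the $M_k$ form one orbit of the same group. Indeed, the group then commutes with $\bar\rho$, so the left sides do not depend on $j$ or $k$, and summing over these indices fixes their values. The square-root measurement of such a code is an example.

\begin{theorem}\label{t3}
The following bounds hold, and each remains true conditioned on any message $j$.

(a) For pure signals with a balanced code and measurement, $\gamma_{1/2}\le1$.

(b) For arbitrary pure signals and any measurement, $\gamma_{1/3}\le1$.

(c) For arbitrary signals and any measurement, $\gamma_{1/2}\le17/8$.
\end{theorem}

For (a), let $\rho_j=\ket{\psi_j}\bra{\psi_j}$, so that $e^{-\Sigma}=\lambda_n\pi_{k|j}/\pi_k$. Apply Theorem~\ref{t1} to this state and the POVMs $\{E_n\}$ and $\{M_k\}$. The marginals are $\mu_n=\lambda_n\tr{E_n}$ and $\pi_{k|j}$. The Cauchy--Schwarz inequality and Eq.~\eqref{bal} give
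\begin{equation}\label{cs}
K_{nk}^2\le\pi_{k|j}\bra{\psi_j}E_nM_kE_n\ket{\psi_j}\le\pi_{k|j}\,\mu_n\tr{M_kE_n}=\mu_n^2\,\pi_{k|j}\pi_k/\lambda_n .
\end{equation}
Hence $e^{-\Sigma/2}\le\mu_n\pi_{k|j}/K_{nk}$ whenever $K_{nk}>0$, and (a) follows from Eq.~\eqref{main}.

For (b) we use the fourth-order trace inequality of Kumar and Meka \cite{km26}, which extends the Golden--Thompson inequality used in Ref.~\cite{kd12} (see \cite{hei26} for an earlier version in free probability). It states that Hermitian matrices with spectral decompositions $A=\sum_ka_k\Pi_k$ and $B=\sum_nb_n\Pi'_n$ satisfy
\begin{equation}\label{km}
\tr{f(A-B)}\le\sum_{k,n}f(a_k-b_n)\tr{\Pi_k\Pi'_n}
\end{equation}
for every $f\in C^2(\mathbb{R})$ with convex second derivative. We need only $f(x)=x_+^3$. By linear programming duality it suffices to show that
\[
\delta=\sum_k\pi_{k|j}a_k-\sum_n\bra{\psi_j}E_n\ket{\psi_j}b_n\le1
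\]
whenever $a_k-b_n\le(\lambda_n\pi_{k|j}/\pi_k)^{1/3}$ for all $k,n$. Write $M_k=\bra0\Pi_k\ket0$ with a projective measurement $\{\Pi_k\}$ on the system and a probe, and let $A=\sum_ka_k\Pi_k$. Let $B$ equal $b_n$ on the range of $E_n\otimes\ket0\bra0$, and $\max_ka_k$ on the remaining subspace. Then $\delta$ is the expectation of $A-B$ in $\ket{\psi_j}\otimes\ket0$. The remaining subspace contributes nothing to the right side of Eq.~\eqref{km}, so
\begin{equation}
\delta_+^3\le\tr{(A-B)_+^3}\le\sum_{k,n}\frac{\lambda_n\pi_{k|j}}{\pi_k}\tr{M_kE_n}=\sum_k\pi_{k|j}=1 .
\end{equation}

For (c), fix $j$ and take $Y=\lambda_n/r_{jl}$ and $Z=\pi_k/\pi_{k|j}$, so that $Y/Z=e^{-\Sigma}$. Condition \eqref{stj} is a case of Petz's monotonicity of quasi-entropies \cite{pet86}, and we recall the argument. On matrices with the Hilbert--Schmidt product, consider the positive operator $\Delta(T)=\bar\rho\,T\rho_j^{-1}$, with the inverse taken on the support. For every $T$,
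\[
\la(Y+t)^{-1}\ra=\big(\rho_j^{1/2},(\Delta+t)^{-1}\rho_j^{1/2}\big)\ge2\,\mrm{Re}\big(T,\rho_j^{1/2}\big)-\big(T,(\Delta+t)T\big).
\]
Choose $T=F\rho_j^{1/2}$, where $F=\sum_kf_kM_k$ and $f_k=\pi_{k|j}/(\pi_k+t\pi_{k|j})$. We have $(T,\Delta T)\le\tr{\bar\rho F^2}$ and $F^2\le\sum_kf_k^2M_k$. The right side is therefore at least
\[
\sum_k\big[2f_k\pi_{k|j}-f_k^2(\pi_k+t\pi_{k|j})\big]=\la(Z+t)^{-1}\ra .
\]
Lemma~\ref{l2} now gives (c).

\paragraph*{Equality conditions}

Under hypothesis \eqref{hyp}, equality holds in Lemma~\ref{l1} if and only if, after merging the outcomes $n$ with equal $b_n$,
\begin{equation}\label{cauchy}
(a_m-b_n)K_{mn}=p_mq_n\qquad\text{for all }m,n .
\end{equation}
In other words, $K_{mn}/(p_mq_n)$ is a Cauchy matrix, including its negative entries. By duality, the minimum of the sum in Eq.~\eqref{main} equals one exactly when such $a$ and $b$ exist.

Summing Eq.~\eqref{cauchy} over $m$ and $n$ shows that it is sufficient. For necessity, note that equality in Eq.~\eqref{J} forces $a_m\ge b_1$ and equality in Eq.~\eqref{comp} for almost every $t$. For these $t$, Eq.~\eqref{pos} is also an equality. Its two sides then have the same derivative with respect to $f_m$, that is,
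\begin{equation}\label{stat}
p_mf_t(a_m)=\sum_nK_{mn}g_t(n).
\end{equation}
By Eq.~\eqref{Dt}, the right side is continuous in $t$ and equals $p_m$ at $t=b_1$. It is affine on each $[b_l,c_l]$ and constant on each complementary interval. The left side is continuous and positive for $t<a_m$, and zero for $t>a_m$. Hence $a_m>b_1$, and the right side is neither affine near $a_m$ nor constant just to the left of it. This forces $a_m=c_l$ for some $l$. Then $f_t(a_m)=D_t(a_m)$ for all $t$, and Eq.~\eqref{stat} becomes
\[
\sum_nh_t(n)\left[K_{mn}-\frac{p_mq_n}{a_m-b_n}\right]=0\qquad\text{for all }t\ge b_1 .
\]
Taking $t=c_1,c_2,\dots,c_N$ in turn gives Eq.~\eqref{cauchy}.

By Eq.~\eqref{eig}, the eigenbases of $C$ and $B$ in the model \eqref{model} satisfy Eq.~\eqref{cauchy} in the state $\psi$, with $a_m=c_m$. Theorem~\ref{t1} is thus saturated for every number of outcomes and every distribution $q$.

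\paragraph*{Optimality}

Our example for Holevo's bound is the acute quantum pyramid \cite{er10}. For $d\ge2$ and $\alpha>\beta>0$ with $\alpha^2+(d-1)\beta^2=1$, let
\begin{equation}\label{pyr}
\ket{\psi_j}=\alpha\ket j+\beta\sum_{k\ne j}\ket k,\qquad\pi_j=\frac1d,\qquad M_k=\ket k\bra k .
\end{equation}
The signals and the measurement are orbits of the cyclic shift, so they are balanced.

\begin{theorem}\label{t4}
(a) Every pyramid \eqref{pyr} has $\gamma_{1/2}=1$, and $\gamma_s>1$ for $s>1/2$. If $\alpha^2=1/2$ and $d\ge3$, then
\begin{equation}\label{grow}
\gamma_s\ge\frac{\sqrt{d-1}}{d}\left(\frac d4\right)^{s},
\end{equation}
which is unbounded in $d$ for every $s>1/2$.

(b) For every $s>0$ there are two mixed qubit signals and a measurement with $\gamma_s>1$.

(c) In Theorem~\ref{t2} the constant $17/8$ cannot be lowered, and no finite constant is valid for an exponent above $1/2$.
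\end{theorem}

For (a), put $u=\alpha+(d-1)\beta$ and $v=\alpha-\beta$. The state $\bar\rho$ has the simple eigenvalue $u^2/d$ and the $(d-1)$-fold eigenvalue $v^2/d$, and $\pi_k=1/d$. Thus $e^{-\Sigma/2}=xy$, where $x=\alpha$ with probability $\alpha^2$ and $x=\beta$ otherwise, while $y=u$ with probability $u^2/d$ and $y=v$ otherwise. Under any coupling, the probability $\eta$ of $(x,y)=(\alpha,u)$ obeys
\begin{equation}\label{eta}
\eta\ge\alpha^2+\frac{u^2}d-1=\frac{2\alpha u-1}{d},
\end{equation}
where we used $(u-\alpha)^2=(d-1)(1-\alpha^2)$. Since $\alpha-\beta=v$ and $u-v=d\beta$,
\begin{equation}
\la xy\ra=\alpha^2v^2+\beta^2u^2+\beta v(1+d\eta)\ge(\alpha v+\beta u)^2=1 .
\end{equation}
With Theorem~\ref{t3}(a) this gives $\gamma_{1/2}=1$. The value $\alpha u=1+(d-1)\beta v$ exceeds one and has positive probability, so strict convexity gives $\la(xy)^{2s}\ra>1$ for $s>1/2$. If $\alpha^2=1/2$, then $2\alpha u=1+\sqrt{d-1}\ge\sqrt d$. The bound $\la(xy)^{2s}\ra\ge\eta(\alpha u)^{2s}$ and Eq.~\eqref{eta} now yield Eq.~\eqref{grow}.

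At the exponent $s=1$ of Ref.~\cite{kd12} we get $\gamma_1\ge\sqrt{d-1}/4$, although the efficacy defined there never exceeds one. By Eq.~\eqref{cs}, the same example shows that no power of $e^{-\iota}$ above the first has a universal bound in Theorem~\ref{t1}. It also shows that the constant and the power in Eq.~\eqref{ur} are optimal: for $\psi_j$ in the standard and Fourier bases, the variable in Eq.~\eqref{ur} is again $xy$.

For (b), take the equiprobable signals $\rho_\pm=[\id+\epsilon(4\sigma_z\pm3\sigma_x)]/2$ and measure $\sigma_x$. In every run $\Sigma=\ln(1\pm5\epsilon)-\ln(1\pm4\epsilon)-\ln(1\pm3\epsilon)$ for some choice of signs. Hence $\Sigma=O(\epsilon)$ and $|\Sigma|\ge2\epsilon-O(\epsilon^2)$. Both $\chi$ and $I$ equal $9\epsilon^2/2+O(\epsilon^4)$, so $\la\Sigma\ra=O(\epsilon^4)$. Expanding the exponential gives $\la e^{-s\Sigma}\ra\ge1+2s^2\epsilon^2-O(\epsilon^3)$, uniformly over couplings. This exceeds one for small $\epsilon$.

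For (c), let $\mathbb{E}$ be the identity map on $\mathbb{C}^L$, with $L\ge2$. Let $\mathcal{N}=\sum_{l=1}^Ll\ket l\bra l$, and let $V$ be the shift $V\ket l=\ket{l-1}$, $V\ket1=0$. For $0<a<1$ the matrix $T=(a+V)(1+aV)^{-1}$ is a contraction, because
\[
(1+aV)^\dagger(1+aV)-(a+V)^\dagger(a+V)=(1-a^2)(1-V^\dagger V)\ge0 .
\]
As $V$ is nilpotent, $T=a\,e^{\phi(V)}$ for a real polynomial $\phi$ with $\phi(0)=0$ and $\phi'(0)=(1-a^2)/a$. For $R>1$ define the unitary $U=\exp[\phi(V/R)-\phi(V^\dagger/R)]$. Then
\begin{equation}
R^{-\mathcal{N}}UR^{\mathcal{N}}=\exp\big[\phi(V)-\phi(V^\dagger/R^2)\big]\longrightarrow T/a\qquad(R\to\infty).
\end{equation}
Hence $a_R=\min\{a,\|R^{-\mathcal{N}}UR^{\mathcal{N}}\|^{-1}\}$ tends to $a$. The observables defined by
\[
e^{-A^\mrm{i}}=R^{2\mathcal{N}},\qquad e^{-A^\mrm{f}}=a_R^2\,UR^{2\mathcal{N}}U^\dagger
\]
satisfy Eq.~\eqref{loew}. In each run $e^{-\Delta a/2}=a_RR^\delta$, where the integer $\delta$ is the outcome of $U\mathcal{N}U^\dagger$ minus that of $\mathcal{N}$. We use the state $L^{-1/2}\sum_l\ket l$. Since $[V-V^\dagger,\mathcal{N}]=V+V^\dagger$, every coupling has
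\[
\la\delta\ra=\frac{2(1-a^2)}{aR}\left(1-\frac1L\right)+O(R^{-2}).
\]
For integer $\delta$, convexity gives $R^{2s\delta}\ge1+(R^{2s}-1)\delta$, and therefore
\begin{equation}
\la e^{-s\Delta a}\ra\ge a_R^{2s}\big[1+(R^{2s}-1)\la\delta\ra\big].
\end{equation}
For $s>1/2$ the right side diverges as $R\to\infty$, already for $L=2$. For $s=1/2$ it tends to $a+2(1-a^2)(1-1/L)$. Choosing $a=1/4$ and letting $L\to\infty$ gives $17/8$, which completes the proof.

\subparagraph{Concluding remarks}

We have determined the cost of removing back action from two fluctuation theorems while keeping non-negative probabilities. For the information density there is no cost. For observables obeying Eq.~\eqref{loew}, the cost is exactly half of the exponent and a factor $17/8$. For Holevo's bound with Bob's outcome retained, $1/2$ is the largest exponent at which the efficacy is bounded independently of the dimension. For balanced codes with pure signals the best constant at that exponent is one. Two questions are not settled here. The largest $s$ with $\gamma_s\le1$ for all pure signals and all measurements lies between $1/3$ and $1/2$. The best constant in Theorem~\ref{t3}(c) is larger than one and at most $17/8$.

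\end{document}
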